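\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{The Switching Curve of the Optimal Resource Allocation for a Tandem Queueing System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two exponential nodes in series receive Poisson input. A controller buys service resources for each node in order to minimize the long-run average of linear holding costs and resource costs. Service rates and resource costs are continuous, strictly increasing functions of a bounded allocation and vanish at zero, and the system is stable under full allocation. Monotone optimal policies are known to exist. We determine where the optimal policy switches when holding is more expensive at the second node. Under every policy given by the optimality equation, the first node passes from almost full service to no service within a bounded distance of an explicit curve. The curve is linear, a square root, or a logarithm, according as the maximal rate of the first node is smaller than, equal to, or larger than that of the second. It does not depend on the resource costs. The constant in the square-root law comes from Neumann's solution of the Stefan problem. In the logarithmic case we also find the exact asymptotics of the individual switching points.
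\end{abstract}

\begin{keyword}
Markov decision problem \sep Tandem system \sep Switching curve \sep Obstacle problem \sep Average costs
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

In production lines and communication networks, a job often becomes more expensive to hold as it moves downstream. The controller of a tandem system then has a reason to slow the first node down, but doing so may starve the second node. Dynamic programming shows that this conflict is resolved by a monotone switching curve. Monotonicity, however, does not say how many customers should be kept at the second node. This paper answers that question up to a bounded number of customers.

The qualitative theory is well developed. Rosberg et al.\ (1982) proved that a switching curve exists when the first of two nodes is controlled. Weber and Stidham (1987) obtained monotone optimal service rates for cycles and series of any number of queues, with service costs and convex holding costs. Veatch and Wein (1992) extended their method to other networks. For a two-node system without arrivals, Papachristos and Pandelis (2019) showed that idling is needed exactly when the downstream holding cost is the larger one.

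Quantitative information has mostly come from approximations. The fluid model has a linear switching curve when the first node is slower, and its curve collapses onto an axis otherwise (Avram et al., 1995). Veatch (2003) related fluid curves to the asymptotic slopes of stochastic ones, and Avram (1997) studied stochastic corrections to them. Gajrat et al.\ (2003) used large deviations to compare asymptotically optimal policies for a tandem queue through the next term of their value functions, which leads to logarithmic curves. Meyn (2005) showed that logarithmic safety stocks are optimal on the fluid scale and nearly optimal in heavy traffic. Numerical approximations of the curve were developed by van Leeuwen and N\'u\~nez-Queija (2017). Square-root curves appear in the asymptotic analysis of bandwidth-sharing networks (Verloop, 2009). Thus the fluid slope and the idea of a sublinear curve are not new. To our knowledge, however, the curve of the exactly optimal policy has not been located within a bounded error, even without resource costs.

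Our starting point is Liu et al.\ (2015), whose model we use. Their main theorem states that the optimal allocation to each node increases with the queue at that node. Their argument assumes that the optimal allocation to a node does not depend on the other queue. We strengthen their theorem as follows. Theorem~\ref{thm1} proves monotonicity in both queues, for every choice of minimizers and without that assumption; this is a strict form of the result of Weber and Stidham. Our main result, Theorem~\ref{thm2}, concerns the case where the downstream holding cost is larger, which is the only case in which a nonempty node is ever shut down. It gives every level curve of the allocation to node 1 within a bounded error, for all rates that allow stability. One consequence is that the assumption just mentioned always fails in this case. If, in addition, the first node is faster, Theorem~\ref{thm3} gives the exact asymptotics of the switching points.

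The proofs compare a difference of the relative value function with explicit barriers. The positive part of this difference solves a discrete obstacle problem, much as the derivative of the value of a singular control problem solves an optimal stopping problem (Karatzas and Shreve, 1984).

Section~\ref{sec2} describes the model and Section~\ref{sec3} the optimality equation. Section~\ref{sec4} contains the theorems and their proofs, and Section~\ref{sec5} concludes. The properties of the relative value function are proved in the appendices.

\section{Model Description}\label{sec2}

Customers join node 1 in a Poisson stream of rate $\lambda>0$, move to node 2 after service, and then leave. The state is $x=(n,k)\in E=\{0,1,\dots\}^2$, where $n$ and $k$ are the numbers of customers at nodes 1 and 2. The controller observes $x$ and allocates $a\in[0,a_{\max}]$ to node 1 and $b\in[0,b_{\max}]$ to node 2. Nonempty nodes then complete services at the exponential rates $\mu_1(a)$ and $\mu_2(b)$, and cost accrues at the rate
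\[
h_1n+h_2k+c_1(a)+c_2(b),\qquad h_1,h_2>0 .
\]
The functions $\mu_i(\cdot)$ and $c_i(\cdot)$ are continuous, strictly increasing and zero at zero. We assume neither convexity nor differentiability. Written without an argument, $\mu_i$ denotes the maximal rate of node $i$. We write $\bar c_i$ for the maximum of $c_i$, put $\delta=h_2-h_1$, and assume throughout that
\[
\lambda<\min(\mu_1,\mu_2).
\]

The three possible moves are $d_0=(1,0)$, $d_1=(-1,1)$ and $d_2=(0,-1)$. The move $d_i$ is \emph{feasible} at $x$ if $x+d_i\in E$, and then $\nabla_iz(x)=z(x+d_i)-z(x)$. The generator under full allocation is
\[
\cA z=\lambda\nabla_0z+\mu_1\ind_{n\ge1}\nabla_1z+\mu_2\ind_{k\ge1}\nabla_2z .
\]
The letters $c$ and $C$ denote positive constants that do not depend on the state and may change from line to line.

\section{Optimization problem and optimality equation}\label{sec3}

Let $g$ be the minimal long-run average cost. The optimality equation is $Hv=g$, where
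\begin{align*}
Hv(x)={}&h_1n+h_2k+\lambda\nabla_0v+\min_a\{c_1(a)+\ind_{n\ge1}\mu_1(a)\nabla_1v\}\\
&+\min_b\{c_2(b)+\ind_{k\ge1}\mu_2(b)\nabla_2v\}.
\end{align*}
Let $V_\alpha$ be the optimal cost at discount rate $\alpha$. As the relative value function $v$ we fix any pointwise limit of $V_\alpha-V_\alpha(0)$ along a sequence $\alpha\downarrow0$. Appendix A shows that such limits exist and solve $Hv=g$. By an \emph{optimal policy} we mean any choice $f(x)=(f_1(x),f_2(x))$ of minimizers in $Hv(x)$, $x\in E$. Each such policy has average cost $g$. Corollary~\ref{cor1} treats arbitrary stationary policies with stationary cost $g$.

Define the marginal values
\[
w=\nabla_0v,\qquad p=-\nabla_1v\quad(n\ge1),\qquad q=-\nabla_2v\quad(k\ge1).
\]
They satisfy $w(n,k)=p(n+1,k)+q(n,k+1)$. For real $t$ let
\[
\phi_i(t)=\max_a\{\mu_i(a)t-c_i(a)\},\qquad \psi_i(t)=\mu_it-\phi_i(t),
\]
where $a$ ranges over the allocations of node $i$. Put $F_1=\phi_1(p)$ for $n\ge1$ and $F_2=\phi_2(q)$ for $k\ge1$, and let $F_i=0$ when node $i$ is empty. The optimality equation becomes
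\begin{equation}\label{oe}
F_1+F_2=h_1n+h_2k+\lambda w-g .
\end{equation}
The optimal allocations are the maximizers in $\phi_1(p)$ and $\phi_2(q)$, and an empty node receives nothing.

The function $\phi_i$ is convex, has slopes in $[0,\mu_i]$, and vanishes on $(-\infty,0]$. The function $\psi_i$ is concave and nondecreasing, with $\psi_i(0)=0$ and $\psi_i\le\bar c_i$. Its right derivative $\omega_i$ is therefore nonincreasing, and
\begin{equation}\label{omega}
0\le\omega_i\le\mu_i,\qquad \int_0^\infty\omega_i(t)\,dt\le\bar c_i,\qquad \omega_i(t)\le\bar c_i/t\quad(t>0).
\end{equation}
If $a$ and $a'$ are maximizers at $t$ and $t'$, adding the two defining inequalities gives $(\mu_i(a')-\mu_i(a))(t'-t)\ge0$. Hence
\begin{equation}\label{mcs}
t<t'\quad\Longrightarrow\quad a\le a'.
\end{equation}
Comparison with the two extreme allocations shows that a maximizer $a$ at $t$ also satisfies
\begin{equation}\label{ends}
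a=0\ \text{ if }t\le0,\qquad \mu_i(a)\ge\mu_i-\bar c_i/t\ \text{ if }t>0 .
\end{equation}

\section{Structural properties of the optimal policy}\label{sec4}

We begin with three properties of the relative value function.

\begin{property}[strict monotonicity of the marginal values]\label{P1}
Wherever they are defined, $\nabla_0p>0$, $\nabla_2p=\nabla_1q>0$ and $\nabla_0q>0$. Consequently $p$ is strictly increasing in $n$ and strictly decreasing in $k$, while $q$ and $w$ are strictly increasing in both variables.
\end{property}

\begin{property}[growth]\label{P2}
(i) The functions $|p|$, $q$ and $w$ lie between $0$ and $C(1+n+k)$. Moreover $F_1(n,0)\ge h_1n$ and $F_2(n,k)\ge h_2k$, so that $p(n,0)\ge h_1n/\mu_1$ and $q(n,k)\ge h_2k/\mu_2$.

(ii) We have $p(n,0)\ge h_1n/(\mu_1-\lambda)-C$. For each fixed $K\ge0$,
\[
p(n,K)=\frac{h_1n}{\mu_1-\lambda}+
\begin{cases}O(1)&\text{if }\mu_1<\mu_2,\\ O(\sqrt n)&\text{if }\mu_1=\mu_2.\end{cases}
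\]
\end{property}

Applying $\nabla_1$ to \eqref{oe} gives an equation for $p$:
\begin{equation}\label{peq}
\lambda\nabla_0p+\nabla_1F_1+\nabla_1F_2=\delta\qquad(n\ge1).
\end{equation}
For $n,k\ge1$, let $\rho(x)\in[0,\mu_2]$ be the slope of the chord of $\phi_2$ between $q(x)$ and $q(x+d_1)$. Then
\begin{equation}\label{rho}
\nabla_1F_2=\rho\nabla_2p,\quad \mu_2-\rho\le\omega_2(q),\quad
(\mu_2-\rho)\nabla_2p\le\psi_2(\infty)-\psi_2(q)\le\bar c_2 .
\end{equation}
We use two operators suggested by \eqref{peq}:
\begin{align*}
\cL z&=\cA z-(\mu_2-\rho)\nabla_2z,\\
\cN z&=\lambda\nabla_0z+\nabla_1[\phi_1(z)]+\mu_2\nabla_2z
=\cA z+\psi_1(z(x))-\psi_1(z(x+d_1)).
\end{align*}
For $\Omega\subset E$, let $\partial\Omega$ be the set of states outside $\Omega$ that can be reached from $\Omega$ by one feasible move.

\begin{property}[comparison]\label{P3}
Let $\Omega\subset\{n\ge2,\ k\ge1\}$, and let $P$ be a function of polynomial growth on $\Omega\cup\partial\Omega$.

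(i) If $P\ge p$ on $\partial\Omega$ and $\cN P\le\delta$ on $\Omega$, then $P\ge p$ on $\Omega$.

(ii) Let $P\le p^+$ on $\partial\Omega$. Suppose either that $\inf_\Omega\rho>\lambda$ and $\cL P\ge\delta$ on $\Omega$, or that $\cA P\ge\delta+\bar c_2$ on $\Omega\cap\{P>0\}$. Then $P\le p^+$ on $\Omega$.
\end{property}

Properties~\ref{P1} and \ref{P2}(i) are proved in Appendix A. Properties~\ref{P2}(ii) and \ref{P3} are proved in Appendix B.

\begin{thm}\label{thm1}
For every optimal policy, $f_1$ is nondecreasing in $n$ and nonincreasing in $k$, and $f_2$ is nondecreasing in both variables. Also $f_1(n,0)>0$ for $n\ge1$, and $f_2(n,k)>0$ for $k\ge1$. If $h_1\ge h_2$, then $f_1(n,k)>0$ whenever $n\ge1$.
\end{thm}

\begin{proof}
Monotonicity follows from Property~\ref{P1} and \eqref{mcs}. Since $f_i(x)=0$ implies $F_i(x)=0$, the next two claims follow from Property~\ref{P2}(i). Finally, suppose that $f_1(x)=0$ and $n\ge1$. Then $k\ge1$ and $0\le F_1(x+d_1)\le F_1(x)=0$. So \eqref{peq} gives $\delta=\lambda\nabla_0p+\rho\nabla_2p>0$.
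\end{proof}

For the rest of this section let $h_2>h_1$. Let $\beta$ be the unique positive root of
\begin{equation}\label{beta}
2\beta e^{\beta^2}\int_0^\beta e^{-t^2}dt=\frac{h_1}{h_2-h_1},
\end{equation}
and define, for $n\ge1$,
\[
S(n)=\begin{cases}
\dfrac{h_1(\mu_2-\mu_1)}{h_2(\mu_1-\lambda)}\,n&\text{if }\mu_1<\mu_2,\\[3mm]
2\beta\sqrt{\dfrac{\mu n}{\mu-\lambda}}&\text{if }\mu_1=\mu_2=\mu,\\[3mm]
\dfrac{\log n}{\log(\mu_1/\mu_2)}&\text{if }\mu_1>\mu_2.
\end{cases}
\]
Equation \eqref{beta} is the equation for the front in Neumann's solution of the one-phase Stefan problem (Carslaw and Jaeger, 1959, Chapter XI). The cost ratio plays the role of the Stefan number.

\begin{thm}\label{thm2}
Let $h_2>h_1$. There is a constant $M>0$ such that, for every optimal policy and all $n\ge1$,

(i) $f_1(n,k)=0$ if $k\ge S(n)+M$;

(ii) $\mu_1(f_1(n,k))\ge\mu_1-M/(S(n)-k)$ if $k\le S(n)-M$.

\noindent Hence, for each fixed $a\in[0,a_{\max})$, there are thresholds $s_a(n)$ such that
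\[
f_1(n,k)>a\iff k<s_a(n),\qquad\text{and}\qquad s_a(n)=S(n)+O(1).
\]
If moreover $\sup_{a<a_{\max}}(\bar c_1-c_1(a))/(\mu_1-\mu_1(a))<\infty$, then $M$ can be chosen so that $f_1(n,k)=a_{\max}$ in (ii). Node 1 is then under bang-bang control outside a band of bounded width.
\end{thm}

\begin{proof}
We shall prove that
\begin{align}
p(n,k)&\le C&&\text{if }k\ge S(n)+C,\label{U}\\
p(n,k)&\ge c\,(S(n)-k)&&\text{if }k\le S(n)-C.\label{L}
\end{align}
Let us first see why this suffices. For $n,k\ge1$ we have $\nabla_1F_1\le0$, so \eqref{peq} and Property~\ref{P1} give
\[
\delta\le\lambda\nabla_0p+\mu_2\nabla_2p\le(\lambda+\mu_2)\,[\,p(n+1,k-1)-p(n,k)\,].
\]
Thus $p(n,k)\le p(n+j,k-j)-j\delta/(\lambda+\mu_2)$ for $0\le j\le k$. Fix a large $j$. Since $S(n+j)-S(n)$ is bounded in $n$, \eqref{U} yields
\begin{equation}\label{neg}
p(n,k)<0\qquad\text{if }k\ge S(n)+M,
\end{equation}
for a large enough $M$. Now (i) and (ii) follow from \eqref{neg}, \eqref{L} and \eqref{ends}, and the statement about $s_a$ follows from Theorem~\ref{thm1}. The last statement holds because $a_{\max}$ is the only maximizer once $p$ exceeds the supremum in question.

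Since $p$ decreases in $k$, we may ignore a bounded set of values of $n$ in proving \eqref{U} and \eqref{L}. In \eqref{L} we may also ignore a bounded set of values of $k$. The auxiliary symbols below are local to each case.

\medskip\noindent\textbf{Case 1: $\mu_1<\mu_2$.}
Put
\[
\alpha_1=\frac{h_1}{\mu_1-\lambda},\qquad \alpha_2=\frac{h_2}{\mu_2-\mu_1},\qquad \alpha_0=\alpha_1+\alpha_2,
\]
and $y=\alpha_1n-\alpha_2k=\alpha_2(S(n)-k)$. For $n,k\ge1$ we have $\cA y=\lambda\alpha_1+\mu_2\alpha_2-\mu_1\alpha_0=\delta$.

\emph{Lower bound.} The sequence $\varepsilon_k=\omega_2(h_2k/\mu_2)$ is nonincreasing, and it is summable by \eqref{omega}. By \eqref{rho} and Property~\ref{P2}(i), $\mu_2-\rho\le\varepsilon_k$. Choose $K$ with $\varepsilon_K\le(\mu_2-\mu_1)/2$. Let $\Omega=\{n\ge2,\ k>K\}$ and
\[
P=y+\frac{2\alpha_2}{\mu_2-\mu_1}\sum_{l>k}\varepsilon_l-A .
\]
On $\Omega$ we have $\rho\ge(\mu_1+\mu_2)/2>\lambda$, and
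\[
\cL P\ge\delta-\alpha_2\varepsilon_k+\frac{2\alpha_2}{\mu_2-\mu_1}(\rho\varepsilon_k-\mu_1\varepsilon_{k+1})\ge\delta .
\]
For large $A$ we have $P\le0$ on $n=1$ and, by Property~\ref{P2}(ii), $P\le p$ on $k=K$. Property~\ref{P3}(ii) gives $p^+\ge y-A$ on $\Omega$, which proves \eqref{L}.

\emph{Upper bound.} Let $m(t)=1$ for $t<0$ and $m(t)=\min\{1,2\alpha_0\omega_1(t)/\delta\}$ for $t\ge0$. For $\eta>0$ define
\[
\tau(t)=\eta\int_0^\infty e^{-\eta s}m(t-s)\,ds,\qquad \chi(t)=\int_0^t(1-\tau(s))\,ds .
\]
Then $m\le\tau\le1$, $\tau=1$ on $(-\infty,0]$, and $e^{\eta t}\tau(t)$ is nondecreasing. Also $I=\int_0^\infty\tau$ is finite by \eqref{omega}. Hence $\chi=0$ on $(-\infty,0]$ and $\chi(t)\ge(t-I)^+$. For a small enough $\eta$, which we now fix,
\begin{align*}
\cA[\chi(y)]&=\delta-\lambda\int_y^{y+\alpha_1}\tau-\mu_2\int_y^{y+\alpha_2}\tau+\mu_1\int_{y-\alpha_0}^y\tau\\
&\le\delta-\tau(y)\big[(\lambda\alpha_1+\mu_2\alpha_2)e^{-\eta\alpha_0}-\mu_1\alpha_0e^{\eta\alpha_0}\big]
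\le\delta-\tfrac\delta2\tau(y).
\end{align*}
Take $\Omega=\{n\ge2,\ k\ge1\}$ and $P=L+\chi(y)$, where $L\ge I+\alpha_0$ and $2\alpha_0\omega_1(L)\le\delta$. Then $P(x+d_1)\ge\max(L,y)$, so
\[
\psi_1(P(x))-\psi_1(P(x+d_1))\le\alpha_0\,\omega_1(\max(L,y))\le\tfrac\delta2m(y).
\]
Thus $\cN P\le\delta$. For large $L$ we have $P\ge p$ on $k=0$ by Property~\ref{P2}(ii), and on $n=1$ because $p(1,k)\le p(1,0)$. Property~\ref{P3}(i) gives $p\le L$ where $y\le0$, which proves \eqref{U}.

\medskip\noindent\textbf{Case 2: $\mu_1>\mu_2$.}
Put $r=\mu_2/\mu_1$, $y=nr^k=r^{k-S(n)}$ and $\Omega=\{n\ge2,\ k\ge1\}$. On $\Omega$, direct calculation gives $\cA y=-(\mu_2-\lambda)r^k\in[-\mu_2,0]$. With $B=(\sqrt{\mu_1}-\sqrt{\mu_2})^2$, it also gives
\begin{align*}
\cA\sqrt y&=-B\sqrt y+r^{k/2}\big[\lambda(\sqrt{n+1}-\sqrt n)-\sqrt{\mu_1\mu_2}\,(\sqrt n-\sqrt{n-1})\big]\\
&\le-B\sqrt y .
\end{align*}

\emph{Upper bound.} Choose $C$ with $p(n,0)\le Cn$. Choose $L\ge p(1,0)$ with $\psi_1(\infty)-\psi_1(L)\le\delta$. Then $P=L+Cy$ satisfies the conditions of Property~\ref{P3}(i). Therefore
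\begin{equation}\label{expU}
p(n,k)\le L+Cnr^k\qquad(n\ge1,\ k\ge0),
\end{equation}
which proves \eqref{U}.

\emph{Lower bound.} Let $\zeta=h_1/\mu_1$ and $P=\zeta y-A\sqrt y$ with $A\ge\zeta$. Then $P\le p$ on $k=0$ and $P\le0$ on $n=1$. Where $P>0$ we have $\sqrt y>A/\zeta$, so
\[
\cA P\ge-\zeta\mu_2+BA^2/\zeta\ge\delta+\bar c_2
\]
if $A$ is large. Hence $p^+\ge\zeta y-A\sqrt y$, which proves \eqref{L}.

\medskip\noindent\textbf{Case 3: $\mu_1=\mu_2=\mu$.}
Put $\nu=\mu-\lambda$ and $\sigma=2\beta\sqrt{\mu/\nu}$, so that $S(n)=\sigma\sqrt n$.

\emph{Step 1: a self-similar profile.} Let $\Phi$ solve the linear equation
\[
\mu\Phi''=\delta+\nu G,\qquad G(z)=\Phi(z)-\tfrac z2\Phi'(z),\qquad \Phi(\sigma)=\Phi'(\sigma)=0 .
\]
Differentiation gives $G''=-\nu zG'/(2\mu)$, with $G(\sigma)=0$ and $G'(\sigma)=-\sigma\delta/(2\mu)$. Therefore
\[
G(z)=\frac{\sigma\delta}{2\mu}\int_z^\sigma e^{\nu(\sigma^2-t^2)/(4\mu)}dt ,
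\]
and \eqref{beta} says exactly that $\Phi(0)=G(0)=h_1/\nu$. For $z<\sigma$ we have $G>0$, hence $\Phi''\ge\delta/\mu$ and $\Phi'<0$.

Now redefine $\Phi$ and $G$ to be zero on $(\sigma,\infty)$. Then $\Phi'$ and $G$ are locally Lipschitz, and $\mu\Phi''=\delta\ind_{z<\sigma}+\nu G$ for $z\ne\sigma$. Let $U(n,l)=n\Phi(l/\sqrt n)$ and $j=\sigma\sqrt n-l$. For $l\ge-2\sqrt n$,
\begin{equation}\label{Ubd}
\frac{\delta}{2\mu}(j^+)^2\le U\le C(j^+)^2,\quad |\partial_lU|\le Cj^+,\quad 0\le\partial_nU=G(l/\sqrt n)\le C .
\end{equation}
Let $\cA$ act on $(n,l)$ with all three moves. For $n\ge2$ and $l\ge-\sqrt n$,
\begin{align*}
\cA U={}&\lambda\int_0^1G\Big(\frac l{\sqrt{n+t}}\Big)dt-\mu\int_0^1G\Big(\frac{l+1}{\sqrt{n-t}}\Big)dt\\
&+\mu\int_{-1}^1(1-|t|)\,\Phi''\Big(\frac{l+t}{\sqrt n}\Big)dt .
\end{align*}
Substitute the equation for $\Phi''$. Every value of $G$ that then occurs is $G(l/\sqrt n)+O(n^{-1/2})$, uniformly in $l$, and the coefficients $\lambda,-\mu,\nu$ add up to zero. Consequently
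\begin{equation}\label{AU}
\cA U\le\delta+Cn^{-1/2},\qquad\text{and}\qquad\cA U\ge\delta-Cn^{-1/2}\ \text{ if }j\ge1 .
\end{equation}

\emph{Step 2: upper bound.} Let $A>0$, and let $J\ge1$ and $N\ge\max(4A^2,J^2,\sigma^2)$ be integers. Put $\Omega=\{n>N,\ k\ge1\}$ and
\[
\gamma_n=1-A/\sqrt n,\qquad W(n,k)=\gamma_nU(n,k-J),\qquad j=\sigma\sqrt n+J-k .
\]
For $n\ge N$, the sequence $\gamma_n$ is increasing, concave and at least $1/2$. On $\Omega$ we have $\gamma_n-\gamma_{n-1}\le C/n$, and the move $d_1$ lowers $j$ by an amount between $1$ and $2$. Writing $U(x)$ for $U(n,k-J)$ in the next display, we have
\begin{align*}
\cA W&\le\gamma_n\cA U+\mu(\gamma_n-\gamma_{n-1})[U(x+d_0)-U(x+d_1)],\\
-\nabla_1W&=-\gamma_n\nabla_1U+(\gamma_n-\gamma_{n-1})U(x+d_1).
\end{align*}
By \eqref{Ubd} and \eqref{AU} there is thus a constant $C_0$, independent of $A$, $J$ and $N$, such that on $\Omega$
\begin{equation}\label{AW}
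\cA W\le\delta-(\delta A-C_0)n^{-1/2},\qquad-\nabla_1W\le C_0(j^++1).
\end{equation}

We need a correction for the term $\psi_1$ in $\cN$. Put $\zeta=\delta/(8\mu)$ and
\[
e(t)=\frac{4C_0}\mu\int_{t/2}^\infty\omega_1(\zeta s^2)\,ds\quad(t\ge0),\qquad B=\int_0^\infty e(t)\,dt .
\]
By Fubini's theorem and \eqref{omega}, $B<\infty$. Let $R$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $R''=e$ on $(0,\infty)$. It is convex and $0\le R'\le B$. For $j>0$,
\[
R(j+1)-2R(j)+R(j-1)\ge\tfrac12e(j+1)\ge\frac{C_0}\mu(j+1)\,\omega_1(\zeta(j+1)^2).
\]
Since $\sqrt n-\sqrt{n-1}\le n^{-1/2}$, it follows that
\begin{equation}\label{AR}
\cA[R(j)]\ge\ind_{j>0}\,C_0(j+1)\,\omega_1(\zeta(j+1)^2)-\mu B\sigma n^{-1/2}.
\end{equation}

Take $P=L+W-R(j)$. If $j\le0$, then $P(x)=P(x+d_1)=L$. If $j>0$, then $P(x)-P(x+d_1)\le C_0(j+1)$ by \eqref{AW}, and
\[
P(x+d_1)\ge L+2\zeta((j-2)^+)^2-Bj\ge\zeta(j+1)^2
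\]
provided $L$ is large. By concavity of $\psi_1$, the difference $\psi_1(P(x))-\psi_1(P(x+d_1))$ is in both cases at most the first term on the right of \eqref{AR}. So the choice $A=(C_0+\mu B\sigma)/\delta$ gives $\cN P\le\delta$ on $\Omega$.

On the boundary $k=0$, convexity of $\Phi$ gives
\[
P(n,0)\ge L-BJ+n\Phi(0)+\big(\tfrac12J|\Phi'(0)|-A\Phi(0)-B\sigma\big)\sqrt n .
\]
By Property~\ref{P2}(ii) we can fix $J$ so that this is at least $p(n,0)$ whenever $L\ge BJ$. Next fix $N$. On the boundary $n=N$ we have $P\ge L-B(\sigma\sqrt N+J)\ge p(N,0)\ge p$ for large $L$. Property~\ref{P3}(i) now yields
\begin{equation}\label{sqU}
p(n,k)\le L+U(n,k-J)\qquad(n>N,\ k\ge1),
\end{equation}
which proves \eqref{U}.

\emph{Step 3: the rate $\rho$ is nearly $\mu$.} By Properties~\ref{P1} and \ref{P2},
\[
w(n,k)\ge w(n,0)\ge p(n+1,0)\ge n\Phi(0)-C .
\]
Since $h_1+\lambda\Phi(0)=\mu\Phi(0)$ and $\phi_i(t)\le\mu t^+$, equation \eqref{oe} gives $p^++q\ge n\Phi(0)-C$ for $n,k\ge1$. By convexity, $\Phi(z)\le\Phi(0)(1-z/\sigma)$ on $[0,\sigma]$. Put $K=2J$. For large $n$ and $K\le k\le\sigma\sqrt n$, the bound \eqref{sqU} therefore gives
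\[
q\ge\Phi(0)(k-J)\sqrt n/\sigma-C\ge ck\sqrt n .
\]
In this range, \eqref{rho} and \eqref{omega} imply
\begin{equation}\label{rhobd}
\mu-\rho\le C/(k\sqrt n).
\end{equation}

\emph{Step 4: lower bound.} Write $s=\sigma\sqrt n$ and $U=U(n,k)$. Let $\Omega=\{n>N',\ K<k\le s-2\}$, where $N'$ is a large integer. In particular we require $\inf_\Omega\rho>\lambda$ and $\sigma\sqrt{N'}\ge2K$. By \eqref{Ubd}, \eqref{AU} and \eqref{rhobd},
\[
\cL U\ge\delta-Cn^{-1/2}-C/k\ge\delta-C/k\qquad\text{on }\Omega .
\]
Let $Z=s+\sqrt{sk}-2k$, so that $s-k\le Z\le2(s-k)$ for $0\le k\le s$. On $\Omega$ we have $\cA k=0$. Since $s$ and $\sqrt s$ are increasing and concave in $n$, and $\lambda<\mu$, we also have $\cA s\le0$ and
\[
\cA\sqrt{sk}\le\mu\sqrt s\,\big(\sqrt{k+1}-2\sqrt k+\sqrt{k-1}\big)\le-\tfrac\mu4\sqrt s\,k^{-3/2}.
\]
Moreover $\nabla_2Z\ge-\sqrt{s/k}$. By \eqref{rhobd}, if $N'$ is large enough,
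\[
\cL Z\le-\big(\tfrac\mu4-Cn^{-1/2}\big)\sqrt s\,k^{-3/2}\le-\frac\mu{8k}\qquad\text{on }\Omega .
\]
Fix such an $N'$. Then $P=U-A'Z$ satisfies $\cL P\ge\delta$ on $\Omega$ for all large $A'$.

A point of $\partial\Omega$ has either $k=K$ or $0\le s-k\le\sigma\sqrt{N'}$. In the first case, $P\le n\Phi(0)-A's/2\le p(n,K)$ for large $A'$, by Property~\ref{P2}(ii). In the second case, $P\le C(s-k)^2-A'(s-k)\le0$ for large $A'$. Property~\ref{P3}(ii) gives
\[
p^+\ge\frac\delta{2\mu}(s-k)^2-2A'(s-k)\qquad\text{on }\Omega .
\]
This proves \eqref{L} and completes the proof.
\end{proof}

The average cost does not determine the actions in transient states. Nevertheless, the curve $S$ can be read from any stationary regime of minimal cost.

\begin{cor}\label{cor1}
Let $h_2>h_1$. Suppose that a stationary policy $\tilde f$ has a stationary distribution $\pi$ with mean cost $g$. Then
\[
\max\{k:\pi(n,k)>0\}=S(n)+O(1).
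\]
Moreover, $\tilde f_1$ cannot be a function of $n$ alone.
\end{cor}

\begin{proof}
Let $Q$ be the generator under $\tilde f$. For each constant $T$, the function $Q\min(v,T)$ has mean zero under $\pi$. Since $\pi$ has a finite first moment, Property~\ref{P2}(i) and dominated convergence show that $Qv$ also has mean zero. The cost rate plus $Qv$ is everywhere at least $Hv=g$, and its mean is $g$. So $\tilde f$ agrees with an optimal policy on the support of $\pi$.

By Theorem~\ref{thm1}, the origin can be reached from every state of the support. The support is therefore the set of states that can be reached from the origin. By Theorem~\ref{thm2}(i), these states satisfy $k<S(n+1)+M+1$. By Theorem~\ref{thm2}(ii), every state with $k\le S(n)-C$ is reached through $n+k$ arrivals followed by $k$ services at node 1. This proves the first claim. If $\tilde f_1$ depended only on $n$, it would equal $\tilde f_1(n,0)>0$ for all $n\ge1$. Every state could then be reached, a contradiction.
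\end{proof}

When $\mu_1>\mu_2$, the threshold is constant over long ranges of $n$, and we can determine where its steps occur. Here the resource costs matter. Let $r=\mu_2/\mu_1$, and define $\Psi$ by
\begin{equation}\label{Psi}
\mu_2\Psi(t)=\delta t+\phi_1(\Psi(t-1)),\qquad\Psi(t)=\delta t/\mu_2\ \text{ for }t\le0 .
\end{equation}
Induction over the half-lines $(-\infty,j]$ shows that $\Psi$ is a convex, strictly increasing bijection of $\mathbb R$. We have
\[
r^j\Psi(t+j)-r^{j-1}\Psi(t+j-1)=\frac{r^j}{\mu_2}\big[\delta(t+j)-\psi_1(\Psi(t+j-1))\big].
\]
These terms are positive for large $j$ and summable, locally uniformly in $t$. Hence
\[
\Lambda(t)=\lim_{j\to\infty}r^j\Psi(t+j)
\]
exists locally uniformly and is positive and convex. As $\Lambda(t+1)=\Lambda(t)/r$, it is a strictly increasing bijection from $\mathbb R$ onto $(0,\infty)$.

For $a\in[0,a_{\max})$, let $\theta_a$ be the supremum of the $t$ for which some maximizer in $\phi_1(t)$ is at most $a$. It is finite by \eqref{ends}. By \eqref{mcs}, $f_1\le a$ where $p<\theta_a$, and $f_1>a$ where $p>\theta_a$.

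\begin{thm}\label{thm3}
Let $h_2>h_1$ and $\mu_1>\mu_2$. For every optimal policy and every $a\in[0,a_{\max})$, as $k\to\infty$,
\[
\min\{n:f_1(n,k)>a\}\sim\Gamma_a\Big(\frac{\mu_1}{\mu_2}\Big)^k,\qquad
\Gamma_a=\frac{\mu_2-\lambda}{rh_1}\,\Lambda(\Psi^{-1}(\theta_a)).
\]
If $c_1(\cdot)/\mu_1(\cdot)$ attains its minimum over $(0,a_{\max}]$ at $a_{\max}$, then for all such $a$
\[
\Gamma_a=\frac{(h_2-h_1)(\mu_2-\lambda)\,\mu_1^2}{h_1\,\mu_2\,(\mu_1-\mu_2)^2}.
\]
\end{thm}

\begin{proof}
Put $\kappa=rh_1/(\mu_2-\lambda)$. We show that, for integers $n_k$,
\begin{equation}\label{claim}
n_kr^k\to y\in(0,\infty)\quad\Longrightarrow\quad p(n_k,k)\to\Psi(\Lambda^{-1}(\kappa y)).
\end{equation}
The limit is less than $\theta_a$ for $y<\Gamma_a$ and greater than $\theta_a$ for $y>\Gamma_a$. So the first assertion follows from \eqref{claim} and Theorem~\ref{thm1}.

\emph{Step 1: choice of a good column.} For $n_k/2\le n\le2n_k$ we have $S(n)=k+O(1)$. By \eqref{L} and \eqref{neg} there is a fixed integer $J\ge1$ such that, with $K=k+J$, we have $p(n,k-J)>0>p(n,K)$ for these $n$ and all large $k$.

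If $l$ is large, then $\rho(n,l)\ge\mu_2/2$. If also $p(n,l)\le0$, then $\nabla_1F_1=0$ at $(n,l)$, and \eqref{peq} gives $p(n,l)\ge p(n,l-1)-2\delta/\mu_2$. Hence $p(n,K+1)\ge-C$. Together with \eqref{expU}, this shows that
\[
|p(n,l)|\le Cr^{l-k}\qquad(n_k/2\le n\le2n_k,\ \ 0\le l\le K+1).
\]
Consider the positive quantities
\[
D(n)=\sum_{l=0}^{K+1}r^{-l}\,[\,p(n+1,l)-p(n-1,l)\,].
\]
Their sum over $|n-n_k|\le\sqrt{n_k}$ telescopes, and is $O(kr^{-k})=O(n_k\log n_k)$. So on each side of $n_k$, within distance $\sqrt{n_k}$, there is an $n$ with $D(n)=o(n_k)$. Since $p$ increases in $n$, it is enough to prove \eqref{claim} for these two sequences. From now on we write $n=n_k$ and assume that $D(n)=o(n)$.

\emph{Step 2: the profile of the column.} Write $p_l=p(n,l)$. For $1\le l\le K$, equations \eqref{peq} and \eqref{rho} give
\begin{gather*}
\mu_2(p_{l-1}-p_l)=\delta+\phi_1(p_l)-\phi_1(p_{l+1})+\varepsilon_l,\\
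|\varepsilon_l|\le\lambda\nabla_0p(n,l)+\mu_1\nabla_0p(n-1,l+1)+\psi_2(\infty)-\psi_2(h_2l/\mu_2).
\end{gather*}
The last difference tends to zero as $l\to\infty$. Therefore
\[
\sum_{l=1}^Kr^{-l}|\varepsilon_l|\le CD(n)+o(r^{-K})=o(n).
\]
Define $t=t_k$ by $\mu_2p_K=\delta(t-J)$. The sequence $t_k$ is bounded, and $p_K=\Psi(t-J)$ because $p_K<0$. Summing down from $K$, and using $\phi_1(p_{K+1})=0$, we obtain
\[
\mu_2p_l=\delta(t+k-l)+\phi_1(p_{l+1})+\sum_{i=l+1}^K\varepsilon_i\qquad(0\le l\le K).
\]
Compare this with \eqref{Psi}. The errors $z_l=r^{-l}|p_l-\Psi(t+k-l)|$ satisfy $z_K=0$ and
\[
z_l\le z_{l+1}+\mu_2^{-1}r^{-l}\sum_{i=l+1}^K|\varepsilon_i|\qquad(0\le l<K).
\]
Hence $\max_lz_l\le C\sum_{i=1}^Kr^{-i}|\varepsilon_i|=o(n)$. Taking $l=k$, $0$ and $1$ gives
\begin{equation}\label{prof}
p_k=\Psi(t)+o(1),\qquad r^kp_0=\Lambda(t)+o(1),\qquad p_1=rp_0+o(n).
\end{equation}

\emph{Step 3: the boundary value.} Since $D(n)=o(n)$, we have $\nabla_0p(n,0)=o(n)$ and $p(n-1,l)=p_l+o(n)$ for $l=0,1$. Also $\phi_i(s)=\mu_is+O(1)$ for $s\ge0$. Equation \eqref{peq} at $(n,0)$ now gives
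\[
\mu_2q(n-1,1)=\mu_1(p_0-p_1)+o(n)=(\mu_1-\mu_2)p_0+o(n).
\]
Thus $w(n-1,0)=p_0+q(n-1,1)=p_0/r+o(n)$. Equation \eqref{oe} at $(n-1,0)$ becomes $\mu_1p_0=h_1n+\lambda p_0/r+o(n)$, that is, $p_0=\kappa n+o(n)$. By \eqref{prof}, $\Lambda(t_k)\to\kappa y$, and \eqref{claim} follows.

Finally, suppose that $c_1(\cdot)/\mu_1(\cdot)$ is minimal at $a_{\max}$, with value $\theta$. Then $\phi_1(s)=\mu_1(s-\theta)^+$. The only maximizer is $0$ for $s<\theta$ and $a_{\max}$ for $s>\theta$. So $\theta_a=\theta$, and $t_0=\Psi^{-1}(\theta)=\mu_2\theta/\delta$. The numbers $u_j=\Psi(t_0+j)-\theta$ satisfy $u_0=0$ and $\mu_2u_j=\delta j+\mu_1u_{j-1}$. Therefore
\[
\Lambda(t_0)=\frac\delta{\mu_2}\sum_{j\ge1}jr^j=\frac{\delta r}{\mu_2(1-r)^2},
\]
which gives the stated value of $\Gamma_a$.
\end{proof}

\section{Conclusion}\label{sec5}

When holding is more expensive downstream, the optimal policy feeds node 2 until its queue reaches $S(n)$, up to a bounded error. The curve $S$ depends only on the arrival rate, the two maximal service rates and the ratio of the holding costs. Resource costs move each level curve by a bounded amount. When node 1 is faster, Theorem~\ref{thm3} identifies their effect.

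The following questions are not settled here.

(i) For $\mu_1\le\mu_2$ we have not determined the bounded term in Theorem~\ref{thm2}.

(ii) Our constants are for fixed parameters. Uniform estimates as $\mu_1-\mu_2\to0$ would describe the passage between the three laws.

(iii) With three or more nodes, the equation for one marginal value involves the idling regions of the other nodes. A comparison principle for the coupled system seems to be needed.

\section*{Appendix A}

\noindent\textbf{Existence of $v$, Property~\ref{P1} and Property~\ref{P2}(i)}

\begin{proof}
Multiplying all rates and cost rates by one constant, we may assume that $\lambda+\mu_1+\mu_2=1$. The costs are nonnegative, the action sets are compact, and the data are continuous in the actions. So the iteration $z\mapsto(z+Hz)/(1+\alpha)$, started at $0$, converges to $V_\alpha$, and $\alpha V_\alpha=HV_\alpha$ (Hern\'andez-Lerma and Lasserre, 1996, Chapter 4).

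\emph{Weak inequalities.} This part follows the method of Weber and Stidham (1987). For $i\ne j$ let $\Delta_{ij}z=-\nabla_i\nabla_jz$, defined where both $d_i$ and $d_j$ are feasible. Suppose that $\Delta_{ij}z\ge0$ for all $i\ne j$. We show that the same holds for $z+Hz$.

Put $\mu_0=\lambda$ and $\phi_0(t)=\lambda t$. For $m=0,1,2$ let $F_m=\phi_m(-\nabla_mz)$ where $d_m$ is feasible, and $F_m=0$ elsewhere. Then $Hz=h_1n+h_2k-\sum_mF_m$. A move $d_j$ with $j\ne m$ never makes $d_m$ infeasible, and $\phi_1,\phi_2\ge0$. Hence $\nabla_jF_m\ge0$ for $j\ne m$. We claim that
\begin{equation}\label{three}
\nabla_i\nabla_jF_m(x)\ge-\mu_m\Delta_{ij}z(x)\qquad(m=0,1,2).
\end{equation}
For $m=i$, the left side is $\nabla_jF_i(x+d_i)-\nabla_jF_i(x)$. The first term is nonnegative and the second is at most $\mu_i\Delta_{ij}z(x)$. The case $m=j$ is symmetric.

Let $m$ be the third index. If $d_m$ is infeasible at $x$, it is also infeasible at one of $x+d_i$ and $x+d_j$. The left side is then a first difference of $F_m$ in a direction other than $d_m$, so it is nonnegative. If $d_m$ is feasible at $x$, the values of $-\nabla_mz$ at $x$, $x+d_i$, $x+d_j$ and $x+d_i+d_j$ have the form $t$, $t+s$, $t+s'$ and $t+s+s'+\varepsilon$. Here $s,s'\ge0$ and $\varepsilon=\Delta_{ij}z(x+d_m)-\Delta_{ij}z(x)$. By convexity,
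\begin{equation}\label{third}
\nabla_i\nabla_jF_m(x)\ge\phi_m(t+s+s'+\varepsilon)-\phi_m(t+s+s')\ge-\mu_m\Delta_{ij}z(x).
\end{equation}
This proves \eqref{three}, and summing over $m$ gives $\Delta_{ij}(z+Hz)\ge0$. It follows that the marginal values $p_\alpha,q_\alpha,w_\alpha$ of $V_\alpha$ satisfy Property~\ref{P1} with weak inequalities.

\emph{Vanishing discount.} We have $w_\alpha\ge w_\alpha(0)=\alpha V_\alpha(0)/\lambda\ge0$. Subtracting the equations at $(0,1)$ and $(0,0)$ gives $\alpha q_\alpha(0,1)+\phi_2(q_\alpha(0,1))\ge h_2$, so $q_\alpha\ge q_\alpha(0,1)>0$. Thus $V_\alpha$ is nondecreasing in both variables. Next,
\[
\cA\Big[(n+k)^2+\frac{\mu_2n^2}{\mu_1-\lambda}\Big]\le-2(\mu_2-\lambda)(n+k)+C .
\]
The chain under full allocation is irreducible. By this drift inequality, its expected cost until it reaches the origin is at most $C(1+n+k)^2$. Hence, uniformly in $\alpha$,
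\[
0\le V_\alpha-V_\alpha(0)\le C(1+n+k)^2,
\]
and $\alpha V_\alpha(0)=\lambda w_\alpha(0)$ is bounded. So limits $v$ exist. Each satisfies $Hv=g'$, where $g'$ is the limit of $\alpha V_\alpha(0)$ along the chosen sequence. By the Abelian inequality, the upper average cost of any policy is at least $g'$. Since $v\ge0$, Dynkin's formula shows that any policy attaining the minima in $Hv$ has average cost at most $g'$. Thus $g'=g$.

\emph{Property~\ref{P2}(i).} The function $v$ is nondecreasing and convex in each variable, and has at most quadratic growth. So its increments are $O(1+n+k)$. Since $g=\lambda w(0)\le\lambda w(x)$, equation \eqref{oe} gives $F_1(n,0)\ge h_1n$ and $F_2(n,k)\ge F_2(0,k)\ge h_2k$.

\emph{Strictness.} Take $z=v$, and suppose that $\Delta_{ij}v(x)=0$. The three left sides in \eqref{three} are nonnegative, and their sum is $\Delta_{ij}Hv=0$. So all three vanish. In particular,
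\begin{equation}\label{zero}
\nabla_jF_i(x+d_i)=\nabla_iF_j(x+d_j)=0 .
\end{equation}
We shall use the fact that $\phi_m(t)>0$ implies $\phi_m(t')<\phi_m(t)$ for all $t'<t$.

If $\Delta_{12}v(n,k)=0$, then \eqref{zero} gives $F_2(n-1,k)=F_2(n,k-1)$. For $k=1$ this is false, and for $k\ge2$ it implies $\Delta_{12}v(n,k-1)=0$. By induction, $\Delta_{12}v>0$.

If $\Delta_{01}v(n,k)=0$ and $k\ge1$, then \eqref{third} with $m=2$ gives $\Delta_{01}v(n,k-1)=0$. So we may take $k=0$. Then \eqref{zero} gives $\Delta_{01}v(n+1,0)=0$. Repeating this shows that $p(\cdot,0)$ is eventually constant, contrary to Property~\ref{P2}(i).

If $\Delta_{02}v(n,k)=0$ and $k\ge2$, then \eqref{zero} gives $\Delta_{02}v(n,k-1)=0$. So we may take $k=1$. If $n\ge1$, then \eqref{third} with $m=1$ and the inequality $F_1(n+1,0)>0$ give $\Delta_{02}v(n-1,2)=0$. Repeating these two steps leads to the state $(0,1)$. There $\nabla_0\nabla_2F_1=F_1(1,0)-F_1(1,1)$, which is positive because $\Delta_{12}v>0$. This is a contradiction.

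Since $\Delta_{01}v=\nabla_0p$, $\Delta_{12}v=\nabla_2p=\nabla_1q$ and $\Delta_{02}v=\nabla_0q$, Property~\ref{P1} follows.
\end{proof}

\section*{Appendix B}

Both remaining proofs rest on a maximum principle.

\begin{lem}\label{mp}
Let $\Omega\subset\{k\ge1\}$ and $\rho_*>\lambda$. Let $z$ have polynomial growth on $\Omega\cup\partial\Omega$, with $z\le0$ on $\partial\Omega$. Suppose that at each $x\in\Omega$ with $z(x)>0$ there are $\rho_1\ge0$ and $\rho_2\ge\rho_*$ such that
\[
\lambda\nabla_0z+\rho_1\ind_{n\ge1}\nabla_1z+\rho_2\nabla_2z\ge0 .
\]
Then $z\le0$ on $\Omega$.
\end{lem}

\begin{proof}
Fix $\xi\in(1,\rho_*/\lambda)$. If $z$ is positive somewhere, then for small $\varepsilon>0$ the function $z-\varepsilon\xi^{n+k}$ has a positive maximum at some $x\in\Omega$. There $z(x)>0$, and the displayed sum is at most $\varepsilon\xi^{n+k}(\xi-1)(\lambda-\rho_2/\xi)<0$, a contradiction.
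\end{proof}

\noindent\textbf{Property~\ref{P3}}

\begin{proof}
(i) By \eqref{peq} and \eqref{rho}, $\cN p\ge\delta$ on $\Omega$. Let $z=p-P$ and suppose that $z(x)>0$. Since $\nabla_1p\le0$ and $\phi_1$ is convex,
\[
\nabla_1[\phi_1(p)]\le\phi_1(P(x)+\nabla_1p)-\phi_1(P(x))\le\nabla_1[\phi_1(P)]+\mu_1(\nabla_1z)^+ .
\]
Therefore $0\le\cN p-\cN P\le\lambda\nabla_0z+\mu_1(\nabla_1z)^++\mu_2\nabla_2z$ at $x$. Lemma~\ref{mp} applies with $\rho_1\in\{0,\mu_1\}$.

(ii) Let $u=p^+$. By Property~\ref{P1}, $0\le\nabla_iu\le\nabla_ip$ for $i=0,2$, and $\nabla_1u\le0$. Since $\phi_1(p)=\phi_1(u)$, we also have $\mu_1\nabla_1u\le\nabla_1F_1$. So \eqref{peq} and \eqref{rho} give $\cL u\le\delta$ and $\cA u\le\delta+\bar c_2$ on $\Omega$. Apply Lemma~\ref{mp} to $z=P-u$, noting that $z>0$ implies $P>0$.
\end{proof}

\noindent\textbf{Property~\ref{P2}(ii)}

\begin{proof}
We first bound $q$. Set $q(n,0)=0$. Applying $\nabla_2$ to \eqref{oe} gives
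\[
h_2+\lambda\nabla_0q+\nabla_2F_1+\nabla_2F_2=0\qquad(k\ge1).
\]
Here $\nabla_2F_1\le\mu_1\ind_{n\ge1}\nabla_1q$ and $\nabla_2F_2\le\mu_2\nabla_2q+\bar c_2$. Thus $\cA q\ge-(h_2+\bar c_2)$ on $\{k\ge1\}$. By Lemma~\ref{mp}, $q\le(h_2+\bar c_2)Y$ for every $Y\ge0$ of polynomial growth that satisfies $\cA Y\le-1$ on $\{k\ge1\}$.

If $\mu_1<\mu_2$, take $Y=k/(\mu_2-\mu_1)$. This gives $q\le Ck$.

If $\mu_1=\mu_2=\mu$, fix an integer $m\ge1$, put $\hat k=\min(k,m)$, and define $Y$ by
\[
(\mu-\lambda)Y=\tfrac12\hat k(2m-\hat k)+\hat k(n+k)/m .
\]
The right side is at most $m^2/2+n+k$, with equality for $k\ge m$. So $\cA Y\le-1$ for $k\ge m$. For $1\le k<m$, the same inequality follows from
\[
\cA[\tfrac12k(2m-k)]\le-\mu,\qquad\cA[k(n+k)]\le\lambda k-\mu(k-1)\le\lambda .
\]
The resulting bound holds for every $m$. At a given state choose $m=\lceil\sqrt{n+k}\,\rceil$. This gives $q\le Ck\sqrt{n+k}$.

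For any values of the rates, \eqref{oe} at $(n,0)$ reads
\[
\mu_1p(n,0)=h_1n+\lambda p(n+1,0)+\lambda q(n,1)+O(1).
\]
Since $p$ grows at most linearly and $\lambda<\mu_1$, iteration yields
\[
p(n,0)=\frac{h_1n}{\mu_1-\lambda}+\sum_{j\ge0}\Big(\frac\lambda{\mu_1}\Big)^{j+1}q(n+j,1)+O(1).
\]
The sum is nonnegative, which proves the lower bound. The bounds on $q$ prove the estimates for $K=0$. For general $K$, use
\[
0\le p(n,0)-p(n,K)=\sum_{k=1}^K[\,q(n-1,k+1)-q(n,k)\,]\le q(n,K+1).\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep2pt}
\item Avram, F. (1997). Optimal control of fluid limits of queueing networks and stochasticity corrections. In \emph{Mathematics of Stochastic Manufacturing Systems}, Lectures in Applied Mathematics 33. American Mathematical Society.
\item Avram, F., Bertsimas, D., Ricard, M. (1995). Fluid models of sequencing problems in open queueing networks: an optimal control approach. In \emph{Stochastic Networks}, IMA Volumes in Mathematics and its Applications 71. Springer.
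\item Carslaw, H.S., Jaeger, J.C. (1959). \emph{Conduction of Heat in Solids}, 2nd ed. Oxford University Press.
\item Gajrat, A., Hordijk, A., Ridder, A. (2003). Large-deviations analysis of the fluid approximation for a controllable tandem queue. \emph{Annals of Applied Probability} 13, 1423--1448.
\item Hern\'andez-Lerma, O., Lasserre, J.B. (1996). \emph{Discrete-Time Markov Control Processes: Basic Optimality Criteria}. Springer.
\item Karatzas, I., Shreve, S.E. (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM Journal on Control and Optimization} 22, 856--877.
\item Liu, Z., Chen, G., Wu, J. (2015). Analysis of the optimal resource allocation for a tandem queueing system. arXiv:1504.01248.
\item Meyn, S.P. (2005). Dynamic safety-stocks for asymptotic optimality in stochastic networks. \emph{Queueing Systems} 50, 255--297.
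\item Papachristos, I., Pandelis, D.G. (2019). Optimal dynamic allocation of collaborative servers in two station tandem systems. arXiv:1904.05571.
\item Rosberg, Z., Varaiya, P., Walrand, J. (1982). Optimal control of service in tandem queues. \emph{IEEE Transactions on Automatic Control} 27, 600--610.
\item van Leeuwen, D., N\'u\~nez-Queija, R. (2017). Near-optimal switching strategies for a tandem queue. In \emph{Markov Decision Processes in Practice}, 439--459. Springer.
\item Veatch, M.H. (2003). Using fluid solutions in dynamic scheduling. In \emph{Analysis and Modeling of Manufacturing Systems}. Kluwer.
\item Veatch, M.H., Wein, L.M. (1992). Monotone control of queueing networks. \emph{Queueing Systems} 12, 391--408.
\item Verloop, I.M. (2009). \emph{Scheduling in Stochastic Resource-Sharing Systems}. PhD thesis, Eindhoven University of Technology.
\item Weber, R.R., Stidham, S. (1987). Optimal control of service rates in networks of queues. \emph{Advances in Applied Probability} 19, 202--218.
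\end{list}

\end{document}
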